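\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\Exp}[1]{{\rm E}\left[#1\right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\algname}[1]{{\small\sf #1}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Sharp Constants for Nonconvex SGD under Hessian Variance:\\ PAGE Is Optimal up to a Factor of $\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the leading constant in the complexity of nonconvex finite-sum optimization. By the analysis of \citet{tyurin}, \algname{PAGE} reaches expected squared gradient norm $\varepsilon$ after about $4\sqrt{n}L_\pm\Delta_0/\varepsilon$ oracle calls, where $L_\pm$ is the Hessian variance and $\Delta_0$ is the initial gap. Known lower bounds have the same order, but their constants are unspecified or very small. First, we prove that every randomized algorithm needs $(4/\pi-o(1))\sqrt{n}L_\pm\Delta_0/\varepsilon$ calls. The \algname{PAGE} bound therefore cannot be improved by more than a factor of $\pi$. Second, we show that no stepsize, restart probability or linear sampling lowers the constant $4$ of \algname{PAGE}, whereas increasing stepsizes give $2\sqrt2$. Third, we show that $4/\pi$ is the \emph{exact} minimax constant when a cheap similar function is available. It is also exact for two clients with unlimited local computation: as the ratio of $L_\pm$ to the smoothness constant tends to zero, the optimal number of communication rounds is asymptotic to $(4/\pi)L_\pm\Delta_0/\varepsilon$. We know of no earlier exact constant, valid for all algorithms, for finding stationary points of nonconvex functions in high dimension.
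\end{abstract}

\section{Introduction}
Several variance-reduced methods for nonconvex finite sums are called optimal, because their complexity matches a lower bound up to a numerical factor. The known lower bounds would still allow a method that is a thousand times faster in the worst case. In this paper we show that no such method exists.

\subsection{The problem and its leading constant}
Let $f_1,\dots,f_n:\R^d\to\R$ be smooth, not necessarily convex, and consider
\begin{equation}\label{eq:problem}
\textstyle\min\limits_{x\in\R^d}\ f(x):=\frac1n\sum\limits_{i=1}^n f_i(x).
\end{equation}
The aim is a random point $\widehat x$ with $\Exp{\norm{\nabla f(\widehat x)}^2}\le\varepsilon$. \citet{tyurin} analyzed \algname{PAGE} \citep{page} with general samplings, and separated the smoothness constant $L_-$ of $f$ from the Hessian variance $L_\pm$ of \citet{szlendak}. With one uniformly sampled function per step and restart probability $1/(n+1)$, their theorem gives, up to rounding, the expected complexity
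\begin{equation}\label{eq:page}
n+\frac{4\Delta_0}{\varepsilon}\left(L_-+\sqrt n\,L_\pm\right).
\end{equation}
Put $\kappa:=L_\pm/(\sqrt n L_-)$, and let $N$ denote the number of calls. We call
\begin{equation}\label{eq:regime}
\kappa\to0,\qquad n\kappa\to\infty,\qquad N/n\to\infty
\end{equation}
the \emph{sampling regime}. Here \eqref{eq:page} has a smaller order than the complexity of gradient descent, and its leading term is $4\sqrt nL_\pm\Delta_0/\varepsilon$. The basic example is $L_\pm\asymp L_-$ with $n$ large and $\varepsilon$ small. We ask how far the number $4$ can be lowered.

\subsection{Related work}
{\bf Optimal orders.} Under mean-squared smoothness, lower bounds of order $\sqrt n/\varepsilon$ for linear-span methods were proved by \citet{spider}, \citet{zhougu} and \citet{page}. \citet{oko} gave a version for similar Hessians. Recently, \citet{peng} obtained the order $\sqrt n/\varepsilon$ for all randomized algorithms, even under individual smoothness. These works do not aim at the numerical factor. The standard building block is the chain of \citet{carmon}, and with the usual estimates \citep[Lemma~2]{arjevani} this chain alone loses a factor of $12\cdot152=1824$.

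{\bf Optimal constants.} In smooth convex minimization the minimax error is known exactly \citep{drori}. The exact nonconvex results that we know concern particular methods, such as gradient descent with fixed stepsizes \citep{abbas}; see also \citet{drorishamir}. For finite sums, \citet{pham} proposed increasing stepsizes within an epoch of \algname{SARAH} \citep{sarah}. We use their schedule in Sec~\ref{sec:sarah}.

{\bf Similarity in federated learning.} Correcting a local function by one global gradient is the idea behind \algname{DANE} \citep{dane}, \algname{SCAFFOLD} \citep{scaffold} and optimization with auxiliary information \citep{chayti}. \citet{patel} proved nonconvex communication lower bounds under Hessian similarity for zero-respecting methods. Sums over both clients and data are treated by \citet{tyurin} and \citet{silage}. None of these results identifies a leading constant.

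{\bf Our goal.} We want a lower bound that can be compared with \eqref{eq:page} as a number. The distinction between $L_-$ and $L_\pm$ makes this possible. A term shared by all $f_i$ does not affect $L_\pm$, so the parts of a hard instance that usually waste constants can be charged to $L_-$.

\subsection{Summary of contributions}
$\bullet$ We prove a lower bound with constant $4/\pi$ for all randomized algorithms (Thm~\ref{thm:lower}). It also holds under classical mean-squared smoothness.\\
$\bullet$ We show that $4/\pi$ is exact when the algorithm can query a sufficiently similar reference function (Thm~\ref{thm:ref} and Cor~\ref{cor:exact}).\\
$\bullet$ We show that the constant $4$ is exact for \algname{PAGE}, whichever linear sampling is used (Thm~\ref{thm:page}). The schedule of \citet{pham} extends to general samplings and gives $2\sqrt2$ (Thm~\ref{thm:sarah}).\\
$\bullet$ For two clients, we find the exact constant in the number of communication rounds. When one client holds much less data, we also find it for the number of gradient evaluations (Sec~\ref{sec:fl}).

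Table~\ref{tbl} collects the results for \eqref{eq:problem}. Without a reference function we do not determine the optimal constant: it lies between $4/\pi\approx1.27$ and $2\sqrt2\approx2.83$.

\begin{table}[t]
\centering
\caption{The constant $c$ in the worst-case complexity $c\sqrt nL_\pm\Delta_0/\varepsilon$ in the regime \eqref{eq:regime}.}
\label{tbl}
\begin{tabular}{|lcl|}
\hline
Method & Constant & Reference\\
\hline
\algname{PAGE}, uniform sampling & $c\le4$ & \citet{tyurin}\\
\algname{PAGE}, any linear sampling and fixed parameters & $c\ge4$ & Thm~\ref{thm:page}\\
\algname{SARAH} with increasing stepsizes & $c\le2\sqrt2$ & Thm~\ref{thm:sarah}\\
Any randomized algorithm & $c\ge4/\pi$ & Cor~\ref{cor:lower}\\
Best algorithm with a reference function, $\delta=L_\pm/\sqrt n$ & $c=4/\pi$ & Cor~\ref{cor:exact}\\
\hline
\end{tabular}
\end{table}

\section{Assumptions}
All algorithms start from a given point $x^0$ and know the constants below.

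\begin{assumption}\label{a:gap}
$f(x^0)-\inf f\le\Delta_0$.
\end{assumption}
\begin{assumption}\label{a:smooth}
The gradient $\nabla f$ is $L_-$-Lipschitz.
\end{assumption}
\begin{assumption}[Hessian variance]\label{a:var}
Every $\nabla f_i$ is Lipschitz, and for all $x,y\in\R^d$,
$$\textstyle\frac1n\sum\limits_{i=1}^n\norm{\nabla(f_i-f)(x)-\nabla(f_i-f)(y)}^2\le L_\pm^2\norm{x-y}^2.$$
\end{assumption}

\subsection{Oracle calls}
\begin{definition}
In one \emph{call}, an algorithm names an index $i$ and two points, and receives the values and gradients of $f_i$ at both. The index, the points and the output may depend in any way on earlier answers and on random bits. The \emph{minimax error} $\cE(N)$ is the infimum, over algorithms making at most $N$ calls, of the supremum of $\Exp{\norm{\nabla f(\widehat x)}^2}$ over all $d$ and all problems satisfying Assumptions~\ref{a:gap}--\ref{a:var}.
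\end{definition}

This is the accounting behind \eqref{eq:page}: a difference $\nabla f_i(x)-\nabla f_i(y)$ costs $1$ and a full gradient costs $n$. As in \eqref{eq:page}, a method that outputs a random iterate is charged for its whole run. The cost of \algname{PAGE} is random, but it concentrates around its mean when $N\gg n$.

\subsection{Reference functions}
Some of our results give the algorithm extra help.

\begin{assumption}[Reference function]\label{a:ref}
There is a function $\phi$ such that $\nabla(f-\phi)$ is $\delta$-Lipschitz. The algorithm may evaluate $\phi$ and $\nabla\phi$ free of charge at $M$ adaptively chosen points, where $M$ is any finite number that does not depend on $d$.
\end{assumption}

For example, $\phi$ may be a regularizer or the loss on data stored at the server. We write $\cE_\delta(N)$ for the minimax error under Assumptions~\ref{a:gap}--\ref{a:ref}.

\section{Lower and Upper Bounds on the Leading Constant}
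Our main result follows. Proofs not given in the text are in the appendix.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $N\ge n\ge1$ and $L_-,\Delta_0,\delta,\beta>0$. For every randomized algorithm there is a problem satisfying Assumptions~\ref{a:gap}--\ref{a:ref} with $L_\pm=\sqrt{n-1}\,\delta$ on which, with probability at least $1-\beta$, the algorithm either makes more than $N$ calls or returns $\widehat x$ with
$$\norm{\nabla f(\widehat x)}^2\ge\left(\frac4\pi-C\sqrt{\frac{\delta}{L_-}}\right)\frac{n\delta\Delta_0}{N}.$$
\end{theorem}

\begin{corollary}\label{cor:lower}
For all $N\ge n$, we have $\cE(N)\ge\left(\frac4\pi-C\sqrt\kappa\right)\frac{\sqrt nL_\pm\Delta_0}{N}$.
\end{corollary}
\begin{proof}
Take $\delta=L_\pm/\sqrt n$ and let $\beta\to0$.
\end{proof}

The same constant holds for the class defined by $\frac1n\sum_i\norm{\nabla f_i(x)-\nabla f_i(y)}^2\le L_+^2\norm{x-y}^2$. This condition follows from Assumptions~\ref{a:smooth} and \ref{a:var} when $L_-^2+L_\pm^2=L_+^2$. Taking $L_-=n^{-1/10}L_+$ gives the lower bound $\left(\frac4\pi-\cO(n^{-1/5})\right)\sqrt nL_+\Delta_0/N$. Our functions $f_i$ are not individually $\cO(L_+)$-smooth, so this does not subsume the theorem of \citet{peng}.

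\subsection{Where $\pi$ comes from}
The hard instance consists of stages. Up to smoothing, one stage is the function
$$(s,y)\mapsto-\int_0^s\sqrt{1-u^2}\,du-sy,\qquad 0\le s\le1.$$
The first term is shared by all $f_i$, and the second is stored in only one of them. Along $y=0$ the gradient has norm $1$, while the function drops by $\pi/4$, the area of a quarter disk. At $s=1$ the whole gradient points along $y$, a direction that can be learned only from the owner of the second term. A tiny move along $y$ starts the next stage. The links between stages have large curvature, but they belong to the shared part.

Like \citet{spider}, we give each $f_i$ its own chain of stages. If the gap $\Delta_0$ were divided equally among the chains, an algorithm could finish some chains and ignore the others, and we would lose a factor of $4$. We instead make every chain too long to finish, and cap the total decrease just above what $N$ calls can reach.

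\subsection{With a reference function, $4/\pi$ is exact}
Algorithm~\ref{alg:ref} uses the familiar corrected estimator. What matters here is the length of an epoch: its stepsizes add up to nearly $\pi/(2\delta)$.

\begin{algorithm}[h]
\caption{Gradient descent with a reference function}\label{alg:ref}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0$, number of epochs $R$, epoch length $m$, stepsize $\gamma=(L_-+2m\delta/\pi)^{-1}$
\FOR{$t=0,\dots,Rm-1$}
\STATE If $m$ divides $t$, set $u=x^t$ and compute $\nabla f(u)$
\STATE $g^t=\nabla f(u)+\nabla\phi(x^t)-\nabla\phi(u)$ and $x^{t+1}=x^t-\gamma g^t$
\ENDFOR
\STATE \textbf{Output:} $\widehat x$ chosen uniformly from $x^0,\dots,x^{Rm-1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ref}
Under Assumptions~\ref{a:gap}, \ref{a:smooth} and \ref{a:ref}, Algorithm~\ref{alg:ref} satisfies
$$\Exp{\norm{\nabla f(\widehat x)}^2}\le\left(\frac4\pi\delta+\frac{2L_-}m\right)\frac{\Delta_0}R.$$
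This remains true if each epoch uses its own reference function.
\end{theorem}

\begin{corollary}\label{cor:exact}
If $\sqrt{n-1}\,\delta\le L_\pm$ and $N$ is a positive multiple of $n$, then
$$\left(\frac4\pi-C\sqrt{\frac\delta{L_-}}\right)\frac{n\delta\Delta_0}N\ \le\ \cE_\delta(N)\ \le\ \frac4\pi\cdot\frac{n\delta\Delta_0}N.$$
\end{corollary}
\begin{proof}
Use Thm~\ref{thm:lower} with $\beta\to0$, and Thm~\ref{thm:ref} with $R=N/n$ and $m\to\infty$.
\end{proof}

No limit in $N$ or $n$ is needed. For $n=1$ and every $N\ge1$, the minimax error tends to $4\delta\Delta_0/(\pi N)$ as $L_-\to\infty$.

\subsection{For PAGE, $4$ is exact}
Given a sampling $\bS$, \algname{PAGE} sets $g^0=\nabla f(x^0)$ and $x^{t+1}=x^t-\gamma g^t$. With probability $p$ it takes $g^{t+1}=\nabla f(x^{t+1})$. Otherwise it draws an independent copy $\bS^t$ of $\bS$ and takes
\begin{equation}\label{eq:rec}
g^{t+1}=g^t+\bS^t\left(\{\nabla f_i(x^{t+1})-\nabla f_i(x^t)\}_{i=1}^n\right).
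\end{equation}
Its output $\widehat x^T$ is uniform among $x^0,\dots,x^{T-1}$.

We call $\bS$ \emph{linear} if $\bS(a_1,\dots,a_n)=\sum_i\xi_ia_i$ for square-integrable random scalars with $\Exp{\xi_i}=1/n$. Its cardinality $|\bS|$ is the expected number of nonzero $\xi_i$. All the concrete samplings of \citet{tyurin} are linear, and so are their compositions. The expected cost of $T$ steps is $N_T=n+(pn+(1-p)|\bS|)T$.

\begin{theorem}\label{thm:page}
Let $n$ be even. For every linear sampling, every $\gamma>0$ and every $p\in(0,1]$, there is a one-dimensional quadratic problem satisfying Assumptions~\ref{a:gap}--\ref{a:var} on which
$$\lim_{T\to\infty}N_T\,\Exp{\norm{\nabla f(\widehat x^T)}^2}\ge4(1-8\kappa)\sqrt nL_\pm\Delta_0.$$
\end{theorem}

The problem is Example~1 of \citet{tyurin}, with the functions ordered unfavorably for the sampling. Thus their bound is asymptotically an equality in the worst case. The theorem concerns the uniformly chosen output, which is the quantity they bound; it makes no claim about other output rules.

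\subsection{Increasing stepsizes give $2\sqrt2$}\label{sec:sarah}
Let $\bS$ be any unbiased sampling such that, for all $x,y$,
\begin{equation}\label{eq:V}
\Exp{\norm{\bS\left(\{\nabla f_i(x)-\nabla f_i(y)\}_{i=1}^n\right)-\nabla f(x)+\nabla f(y)}^2}\le V\norm{x-y}^2.
\end{equation}
In the notation of \citet{tyurin}, the weighted $AB$ inequality gives $V=(A-B)L_{+,w}^2+BL_{\pm,w}^2$. Run $R$ epochs of $m$ steps. Each epoch starts with a full gradient and continues with \eqref{eq:rec}. Following \citet{pham}, define the stepsizes within an epoch backwards:
\begin{equation}\label{eq:steps}
\textstyle\gamma_t=\left(L_-+V\sum_{k=t+1}^{m-1}\gamma_k\right)^{-1},\qquad t=m-1,\dots,0.
\end{equation}
Output an iterate with probability proportional to its stepsize.

\begin{theorem}\label{thm:sarah}
Under Assumptions~\ref{a:gap} and \ref{a:smooth} and condition \eqref{eq:V}, this method satisfies
$$\Exp{\norm{\nabla f(\widehat x)}^2}\le\frac{2\Delta_0}{Rm}\left(L_-+\sqrt{\frac{mV}2}\right).$$
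\end{theorem}

One uniformly sampled function gives $V=L_\pm^2$. With $m=n$ an epoch costs at most $2n$ calls, so
$$\cE(N)\le\left(4L_-+2\sqrt2\sqrt n\,L_\pm\right)\Delta_0/N$$
whenever $2n$ divides $N$. If the two points of a call are charged separately, $m=\lceil n/2\rceil$ gives the leading constant $4$. Cor~\ref{cor:lower} still applies, so the optimal constant for that accounting lies in $[4/\pi,4]$.

\section{Two Clients: Application to Federated Learning}\label{sec:fl}
Let $f=\frac12(f_1+f_2)$. Assumption~\ref{a:var} now says that $\nabla(f-f_1)=-\nabla(f-f_2)$ is $L_\pm$-Lipschitz. Each client therefore holds a reference function, and we obtain exact constants under Assumptions~\ref{a:gap}--\ref{a:var} alone.

\subsection{Communication rounds}
In one round, each client makes adaptive value and gradient queries to its own function. Their number may be bounded by any quantity independent of $d$. The clients then exchange everything they have seen. After $R$ rounds they choose the output. Let $\cE_{\rm com}(R)$ be the minimax error over all such randomized protocols.

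\begin{theorem}\label{thm:com}
For every $R\ge2$,
$$\left(\frac4\pi-C\sqrt{\frac{L_\pm}{L_-}}\right)\frac{L_\pm\Delta_0}R\ \le\ \cE_{\rm com}(R)\ \le\ \frac4\pi\cdot\frac{L_\pm\Delta_0}{R-1}.$$
\end{theorem}

In the upper bound, the clients take turns running epochs of Algorithm~\ref{alg:ref}. Hence corrected local gradient descent is asymptotically optimal for similar clients, including its constant.

\subsection{Unequal datasets}
Now let $f_i=\frac1{m_i}\sum_{j=1}^{m_i}f_{ij}$, where the $f_{ij}$ are smooth and otherwise unrestricted. Every evaluation of some $\nabla f_{ij}$ at one point costs $1$.

\begin{corollary}
Suppose that $L_-/L_\pm\to\infty$, $m_1L_-/(m_2L_\pm)\to0$ and $N/m_2\to\infty$. Then the minimax error after $N$ evaluations is $\left(\frac4\pi+o(1)\right)m_2L_\pm\Delta_0/N$.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:ref} with $\phi=f_1$, $\delta=L_\pm$ and $L_-/L_\pm\ll m\ll m_2/m_1$. An epoch costs $m_2+mm_1=(1+o(1))m_2$, so Thm~\ref{thm:ref} gives the upper bound. For the lower bound, apply Thm~\ref{thm:lower} with $m_2$ functions $\tilde f_j$ and $\delta=L_\pm$. Set $f_{1j}=\phi$ and $f_{2j}=2\tilde f_j-\phi$. The objective is unchanged, and each evaluation can be simulated with at most one call and one query to $\phi$.
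\end{proof}

\appendix

\section{Auxiliary Facts}
\begin{enumerate}
\item If $Q\ge0$ and $\nabla Q$ is $\ell$-Lipschitz, then $\norm{\nabla Q}^2\le2\ell Q$.

\item The discrete Wirtinger inequality \citep{ftt} states that, for $v_0=0$,
$$\textstyle\sum_{t=1}^{m-1}\norm{v_t-v_{t-1}}^2\ge4\sin^2\left(\frac\pi{4m-2}\right)\sum_{t=1}^{m-1}\norm{v_t}^2.$$
For $u=\pi/(4m-2)$ we have $u^2\le3/m$, so $2\sin u\ge2u(1-u^2/6)\ge\pi/(2m)$. Therefore
\begin{equation}\label{eq:wirt}
\textstyle\sum_{t=0}^{m-1}\norm{v_t}^2\le\left(\frac{2m}\pi\right)^2\sum_{t=0}^{m-1}\norm{v_{t+1}-v_t}^2.
\end{equation}
The continuous version plays a similar role in sampled-data control \citep{liu}.

\item Under Assumption~\ref{a:smooth}, a step $x^{t+1}=x^t-\gamma_tg^t$ with error $e^t=g^t-\nabla f(x^t)$ satisfies \citep[Lemma~2]{page}
$$\textstyle f(x^{t+1})\le f(x^t)-\frac{\gamma_t}2\norm{\nabla f(x^t)}^2-\frac12\left(\frac1{\gamma_t}-L_-\right)\norm{x^{t+1}-x^t}^2+\frac{\gamma_t}2\norm{e^t}^2.$$
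Let the stepsizes be deterministic, and let $\widehat x=x^t$ with probability proportional to $\gamma_t$. Summing over $t$ gives $\Exp{\norm{\nabla f(\widehat x)}^2}\le2\Delta_0/\sum_t\gamma_t$, provided that
\begin{equation}\label{eq:cond}
\textstyle\sum_t\gamma_t\Exp{\norm{e^t}^2}\le\sum_t\left(\frac1{\gamma_t}-L_-\right)\Exp{\norm{x^{t+1}-x^t}^2}.
\end{equation}
\end{enumerate}

\section{The Hard Instance}\label{app:hard}
Fix $0<a\le1/30$ and integers $1\le J\le N$. Here $J$ is the number of chains, and we take $x^0=0$.

\subsection{Building blocks}
Let $\psi(u)=\min\{1,(u-8a)_+\}$. In place of the product $sy$ we use
$$\textstyle h(s,y)=\frac12\int_{s-y}^{s+y}\psi(u)\,du.$$
Its derivatives are $\partial_sh=\frac12(\psi(s+y)-\psi(s-y))$ and $\partial_yh=\frac12(\psi(s+y)+\psi(s-y))$. Since $\psi$ is nondecreasing and $1$-Lipschitz,
\begin{equation}\label{eq:h}
|h|\le|y|\,\psi(s+|y|),\qquad|\partial_sh|\le|y|,\qquad\psi(s-|y|)\le\partial_yh\le1.
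\end{equation}
The gradient $\nabla h$ is $1$-Lipschitz. Indeed, an increment $(u,v)$ changes it by a vector of squared norm at most $\frac12(u+v)^2+\frac12(u-v)^2=u^2+v^2$.

We need four more functions of one variable.
\begin{itemize}
\item $\chi(0)=0$ and $\chi'(u)=\min\{1,(3-|u|/a)_+\}$. Thus $\chi(u)=u$ on $[-2a,2a]$, and $|\chi|\le3a$.
\item $W(0)=0$ and $W'(u)=-\min\{1,(-u/a-1)_+\}$. Thus $W\ge0$, $W=0$ on $[-a,\infty)$, and $W'=-1$ on $(-\infty,-2a]$.
\item $\theta$ is nondecreasing, with $\theta=0$ on $(-\infty,a]$ and $\theta=1$ on $[2a,\infty)$. Its derivative is at most $2/a$ and is $4/a^2$-Lipschitz. A piecewise quadratic function has these properties.
\item $P(0)=0$ and $P'(s)=\frac1a\int_{s-a}^s\mathbf 1_{\{u\ge a\}}\sqrt{1-\psi(u-2a)^2}\,du$.
\end{itemize}
The function $P$ vanishes on $(-\infty,a]$. Its derivative is $1/a$-Lipschitz and equals $1$ on $[2a,10a]$. Moreover,
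$$\textstyle0\le P\le\int_a^\infty\sqrt{1-\psi(u-2a)^2}\,du=9a+\frac\pi4.$$
For every $s\in\R$,
\begin{equation}\label{eq:slope}
-W'(s)+\chi'(s)+P'(s)\ge\sqrt{1-\psi(s-2a)^2}.
\end{equation}
To see this, note that all three terms are nonnegative. For $s\le2a$, one of the first two equals $1$. For $s\ge2a$, the integrand defining $P'(s)$ is nonincreasing on $[s-a,s]$.

\subsection{The chains}
Let $D=J(2N+1)$. A point $z\in\R^D$ consists of $J$ chains, and chain $j$ has the coordinates
$$y_{j0},\ s_{j1},\ y_{j1},\ \dots,\ s_{jN},\ y_{jN},$$
in this order. Define $H_{j0}=y_{j0}$ and $Q_{j0}=\chi(y_{j0})+3a$. For $1\le k\le N$, define
\begin{align*}
H_{jk}&=h(s_{jk},y_{jk}),\\
Q_{jk}&=P(s_{jk})+\theta(y_{j,k-1})\left(\chi(s_{jk})+3a\right)+h(s_{jk},\chi(y_{jk})).
\end{align*}
Different $H_{jk}$ depend on disjoint coordinates, and each has a $1$-Lipschitz gradient.

The cap $\Theta$ is defined by $\Theta(0)=0$, $\Theta'=1$ up to $N(\frac\pi4+25a)$, $\Theta'=0$ from $N(\frac\pi4+26a)$ on, and $\Theta'$ linear in between. Set
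$$\textstyle Q=\sum_{j,k}Q_{jk},\qquad F(z)=\sum_{l=1}^DW(z_l)-\Theta(Q(z)),\qquad\Phi=F+\sum_{j,k}H_{jk}.$$
All these functions have bounded gradients.

\begin{lemma}\label{lem:global}
We have $F(0)-\inf F\le N(\frac\pi4+26a)$. The gradient $\nabla F$ is $C_0/a^2$-Lipschitz for an absolute constant $C_0$.
\end{lemma}
\begin{proof}
By \eqref{eq:h}, $|h(s,\chi(y))|\le3a$, and this term vanishes unless $s>5a$. For $s>5a$ we have $P(s)\ge3a$. Hence
\begin{equation}\label{eq:Q}
\textstyle0\le Q_{j0}\le6a,\qquad0\le Q_{jk}\le\frac\pi4+18a\quad(k\ge1).
\end{equation}
It follows that $F(0)\le0$. Also $F\ge-\sup\Theta\ge-N(\frac\pi4+26a)$, which proves the first claim.

Each $\nabla Q_{jk}$ is $\cO(1/a)$-Lipschitz. The only second derivative of order $a^{-2}$ is $\theta''$, and it is multiplied by a factor of at most $6a$. Each coordinate occurs in at most two of the $Q_{jk}$, so $\nabla Q$ is $\ell$-Lipschitz with $\ell=\cO(1/a)$.

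The gradient $\Theta'(Q)\nabla Q$ of $\Theta\circ Q$ vanishes where $Q>2N$. Elsewhere, Fact~1 bounds its local Lipschitz constant by
$$\ell+\norm{\nabla Q}^2/(aN)\le\ell+4\ell/a.$$
Finally, $W'$ is $1/a$-Lipschitz.
\end{proof}

A \emph{state} is a vector $c=(c_1,\dots,c_J)$ of nonnegative integers with $\sum_jc_j\le N$. In state $c$, the first $2c_j$ coordinates of chain $j$ are \emph{revealed} and the rest are \emph{hidden}. The first hidden coordinate of chain $j$ is $y_{j,c_j}$. Let $Z_c$ be the open set of points whose hidden coordinates all lie in $(-a,a)$.

\begin{lemma}\label{lem:local}
On $Z_c$, the following hold.
\begin{enumerate}
\item[(i)] $\Phi$ depends only on revealed coordinates, and $H_{jk}=0$ for $k>c_j$.
\item[(ii)] $\norm{\nabla F(z)+az}\ge(1-5a)\sqrt J$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $k>c_j$, then $y_{j,k-1}$, $s_{jk}$ and $y_{jk}$ are hidden, so $Q_{jk}=H_{jk}=0$. By \eqref{eq:Q},
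$$\textstyle Q\le6aJ+N(\frac\pi4+18a)<N(\frac\pi4+25a).$$
Thus the cap is inactive on $Z_c$, and $F=\sum_lW(z_l)-Q$ there.

(i) We have $\Phi=\sum_lW(z_l)-\sum_{j,k}(Q_{jk}-H_{jk})$, and $W$ vanishes at hidden coordinates. The terms with $k<c_j$ involve only revealed coordinates. For $k=c_j$, the only hidden coordinate involved is $y_{jk}$. It cancels from $Q_{jk}-H_{jk}$ because $\chi(y_{jk})=y_{jk}$.

(ii) Fix a chain $j$, and let $k$ be the first index with $y:=y_{jk}<2a$. It exists because $y_{jN}$ is hidden. Let $v=-(\nabla F(z)+az)$. We show that the part of $v$ in chain $j$ has norm at least $1-5a$. Note that every $Q_{jk'}$ is nondecreasing in $y$.

If $y\le-2a$, then $v_y\ge-W'(y)=1$. So assume $|y|<2a$. If $k=0$, then $v_y\ge1-a$. If $k\ge1$, put $s=s_{jk}$ and $b=\psi(s-2a)$. By \eqref{eq:h},
$$v_y\ge b-a.$$
For $s>2$ we have $b=1$, and we are done. For $s\le2$, use $\theta(y_{j,k-1})=1$, inequality \eqref{eq:slope}, $|\partial_sh|\le2a$ and $as\le2a$ to get
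$$v_s\ge\sqrt{1-b^2}-4a.$$
The inner product of $(v_s,v_y)$ with the unit vector $(\sqrt{1-b^2},b)$ is then at least $1-5a$.
\end{proof}

\subsection{Hiding the coordinates}
We use the random rotation and soft projection of \citet{carmon}; see also \citet{ws}. Let $U$ be a uniformly random $d\times D$ matrix with orthonormal columns, and let $\rho(x)=x/\sqrt{1+\norm x^2/r^2}$. Then $\norm\rho\le r$ and $\norm{\nabla\rho}\le1$, and $\nabla\rho$ is $\cO(1/r)$-Lipschitz uniformly in $d$. For $\Psi:\R^D\to\R$, put
$$\textstyle\widehat\Psi(x)=\Psi(U^\top\rho(x))+\frac a2\norm x^2.$$
Write $z=U^\top\rho(x)$ and $z'=U^\top\rho(x')$, so that $\norm{z-z'}\le\norm{x-x'}$. If $\norm{\nabla\Psi}\le G$, the chain rule gives
\begin{equation}\label{eq:transfer}
\norm{\nabla(\Psi\circ U^\top\rho)(x)-\nabla(\Psi\circ U^\top\rho)(x')}\le\norm{\nabla\Psi(z)-\nabla\Psi(z')}+\cO(G/r)\norm{x-x'}.
\end{equation}
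Taking $r$ large therefore increases smoothness constants by an arbitrarily small amount.

Consider an algorithm that makes at most $M$ queries. Each query evaluates some $\widehat\Psi$ and its gradient at up to two points, where $\Psi$ belongs to a fixed finite family of functions of the form
$$\textstyle\Psi=\Phi-\sum_{j,k}b_{jk}H_{jk}.$$
We attach a state to the run, starting from $c=0$. A query to $\widehat\Psi$ increases $c_j$ by one for each $j$ with $b_{j,c_j}\ne0$. If a query would make $\sum_jc_j$ exceed $N$, the run is \emph{aborted}.

\begin{lemma}\label{lem:hide}
Let $\beta>0$. Take $r$ sufficiently large, and then $d$ sufficiently large. With probability at least $1-\beta$ over $U$ and the algorithm, the run is aborted or its output satisfies $\|\nabla\widehat F(\widehat x)\|\ge(1-6a)\sqrt J$.
\end{lemma}
\begin{proof}
We first show that the inequality holds at every $x$ with $z=U^\top\rho(x)\in Z_c$. Let $G\ge\sqrt J$ bound $\norm{\nabla F}$. We have
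$$\nabla\widehat F(x)=\nabla\rho(x)U\nabla F(z)+ax.$$
If $\norm x\ge2G/a$, this vector has norm at least $G$. On the ball $\norm x\le2G/a$, both $\norm{\nabla\rho(x)-I}$ and $\norm{\rho(x)-x}$ tend to zero as $r\to\infty$, uniformly in $x$ and $d$. For large $r$, the vector $U^\top\nabla\widehat F(x)$ is therefore within distance $a$ of $\nabla F(z)+az$, and Lemma~\ref{lem:local}(ii) applies.

Now fix the random bits of the algorithm, and let $\Pi_c$ set the hidden coordinates to zero. In a \emph{modified run}, each query is answered with $\Psi\circ\Pi_{c'}$ in place of $\Psi$, where $c'$ is the state after the query. In this run, the state and the next query or output are determined by the columns of $U$ revealed so far. Conditionally on this history, each hidden column $u$ is uniform on the unit sphere of a subspace of dimension at least $d-D$. For any next point $x$, Chebyshev's inequality gives
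$$\mathbf{Prob}\left(|\langle u,\rho(x)\rangle|\ge a\right)\le\frac{r^2}{a^2(d-D)}.$$
Take a union bound over $D$ columns and $2M+1$ points. For large $d$, with probability at least $1-\beta$, every query point and the output of the modified run satisfy $z\in Z_c$, where $c$ is the state when the point is chosen.

By Lemma~\ref{lem:local}(i), on $Z_c$ the function $\Psi$ depends only on revealed coordinates and on those $y_{j,c_j}$ with $b_{j,c_j}\ne0$. The latter are revealed in state $c'$. Hence $\Psi=\Psi\circ\Pi_{c'}$ on the open set $Z_c$. On the event above, the true and modified runs therefore coincide, by induction on the queries.
\end{proof}

\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}
Take $J=n$ and $F_i=\Phi-n\sum_kH_{ik}$, so that $\frac1n\sum_i\widehat F_i=\widehat F$. The reference function is $\widehat\Phi$.

For two points $z,z'$, let $v_i=\sum_k(\nabla H_{ik}(z)-\nabla H_{ik}(z'))$. These vectors are orthogonal, and $\sum_i\norm{v_i}^2\le\norm{z-z'}^2$. Hence $\nabla(F-\Phi)$ is $1$-Lipschitz. The left side of Assumption~\ref{a:var} for the functions $F_i$ equals
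$$\textstyle\frac1n\sum_i\big\|nv_i-\sum_jv_j\big\|^2=(n-1)\sum_i\norm{v_i}^2\le(n-1)\norm{z-z'}^2.$$
The quadratic term cancels from $\widehat F-\widehat\Phi$ and $\widehat F_i-\widehat F$. Apply \eqref{eq:transfer}, Minkowski's inequality and Lemma~\ref{lem:global}. For large $r$, the rotated problem has
\begin{itemize}
\item initial gap at most $N(\frac\pi4+26a)$;
\item smoothness constant at most $C_1/a^2$, with $C_1$ absolute;
\item constant at most $1+a$ in Assumption~\ref{a:ref};
\item Hessian variance constant at most $(1+a)\sqrt{n-1}$ (it is zero when $n=1$).
\end{itemize}

Choose $a=\sqrt{C_1\delta/L_-}$ and $C=60\sqrt{C_1}$. If $a>1/30$, the claimed bound is negative and there is nothing to prove. Otherwise replace every function $\widehat\Psi(x)$ by $\lambda\mu^2\widehat\Psi(x/\mu)$, where
$$\lambda=\frac\delta{1+a},\qquad\lambda\mu^2=\frac{\Delta_0}{N(\frac\pi4+26a)}.$$
This multiplies smoothness constants by $\lambda$, the gap by $\lambda\mu^2$, and squared gradient norms by $\lambda^2\mu^2$. Assumptions~\ref{a:gap}--\ref{a:ref} now hold.

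A call to function $i$ increases only $c_i$, by one. A query to the reference function leaves the state unchanged. The run is therefore aborted only if the algorithm makes more than $N$ calls. By Lemma~\ref{lem:hide}, with probability at least $1-\beta$, either this happens or
$$\norm{\nabla f(\widehat x)}^2\ge\frac{(1-6a)^2}{(1+a)(\frac\pi4+26a)}\cdot\frac{n\delta\Delta_0}N\ge\left(\frac4\pi-60a\right)\frac{n\delta\Delta_0}N.$$
By averaging, the same probability bound holds for some fixed $U$. \qed

\subsection{Proof of Theorem~\ref{thm:ref}}
In an epoch starting at $u$, we have $\norm{e^t}\le\delta\norm{x^t-u}$. Apply \eqref{eq:wirt} to the vectors $x^t-u$. With sums over the epoch,
$$\textstyle\gamma\sum_t\norm{e^t}^2\le\gamma\left(\frac{2m\delta}\pi\right)^2\sum_t\norm{x^{t+1}-x^t}^2\le\left(\frac1\gamma-L_-\right)\sum_t\norm{x^{t+1}-x^t}^2,$$
because $\frac1\gamma-L_-=\frac{2m\delta}\pi\le\frac1\gamma$. Thus \eqref{eq:cond} holds, and Fact~3 gives the bound $2\Delta_0/(\gamma mR)$, as claimed. \qed

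\subsection{Proof of Theorem~\ref{thm:page}}
We may assume $\kappa<1/8$. Write $\tau=|\bS|\le n$. For signs $\sigma_i\in\{-1,1\}$ with zero sum, let
$$\textstyle f_i(x)=\frac12(L_-+\sigma_iL_\pm)x^2,\qquad x^0=\sqrt{2\Delta_0/L_-}.$$
Assumptions~\ref{a:gap}--\ref{a:var} hold. Condition \eqref{eq:V} holds with equality for $V={\rm Var}\left(\sum_i\xi_i(L_-+\sigma_iL_\pm)\right)$.

{\bf Choice of signs.} Let $\xi=\sum_i\xi_i$. For uniformly random balanced signs, $\Exp{\sigma_i}=0$ and $\Exp{\sigma_i\sigma_j}=-1/(n-1)$ for $i\ne j$. The average of $V$ over the signs is therefore
$$L_-^2{\rm Var}(\xi)+\frac{L_\pm^2}{n-1}\left(n\Exp{\textstyle\sum_i\xi_i^2}-1-{\rm Var}(\xi)\right).$$
By Cauchy--Schwarz, $1=\Exp{\xi}^2\le\tau\Exp{\sum_i\xi_i^2}$. Also $L_-^2\ge L_\pm^2/(n-1)$. Hence we can fix signs for which
\begin{equation}\label{eq:Vlow}
\tau V\ge(1-\tau/n)L_\pm^2.
\end{equation}

{\bf Second moments.} Let $\alpha=\gamma L_-$, $u^t=f'(x^t)$, $e^t=g^t-u^t$ and $\Sigma=\sum_{t\ge0}\Exp{(u^t)^2}$. The limit in the theorem equals $\nu\Sigma$, where $\nu=pn+(1-p)\tau$. We have $e^0=0$, and the conditional mean of $e^{t+1}$ given the past is $(1-p)e^t$. Moreover,
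$$u^{t+1}=(1-\alpha)u^t-\alpha e^t,\qquad\Exp{(e^{t+1})^2}=(1-p)\left(\Exp{(e^t)^2}+\gamma^2V\Exp{(g^t)^2}\right).$$
In particular, $\Exp{g^t}=\Exp{u^t}=(1-\alpha)^tu^0$. If $\alpha\ge2$ then $\Sigma=\infty$, so assume $\alpha<2$. Put
$$\Sigma_0=\sum_{t\ge0}\Exp{u^t}^2=\frac{2L_-\Delta_0}{\alpha(2-\alpha)}\ge\frac{\Delta_0}\gamma,\qquad q^2=\frac{1-p}p\gamma^2V.$$
Unrolling the recursion and using Jensen's inequality gives $\sum_t\Exp{(e^t)^2}\ge q^2\Sigma_0$.

The variables $\zeta^t=e^t-(1-p)e^{t-1}$ are martingale differences, so they are orthogonal. Set $A=1-\alpha$ and $B=1-p$. The sequence $(e^t)$ is the convolution of $(\zeta^t)$ with $(B^t)_{t\ge0}$, which has squared $\ell_2$ norm $1/(1-B^2)$. Up to a shift, $(u^t-\Exp{u^t})$ is the convolution of $(\zeta^t)$ with $-\alpha\,(A^t)*(B^t)$, which has squared $\ell_2$ norm
$$\frac{\alpha^2(1+AB)}{(1-A^2)(1-B^2)(1-AB)}.$$
By orthogonality, $\sum_t{\rm Var}(u^t)=\vartheta\sum_t\Exp{(e^t)^2}$, even if these sums are infinite, where
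$$\vartheta=\frac\alpha{1-AB}\cdot\frac{1+AB}{2-\alpha}\ge1-\frac p\alpha-\frac p{2-\alpha}=1-\frac{2p}{\alpha(2-\alpha)}.$$
Here we used $1-AB\le\alpha+p$ and $1+AB\ge2-\alpha-p$. It follows that
$$\Sigma\ge\Sigma_0(1+\vartheta q^2)\ge2q\sqrt\vartheta\,\Delta_0/\gamma.$$

{\bf Conclusion.} If $\nu\Sigma_0\ge4\sqrt nL_\pm\Delta_0$, we are done. Otherwise
$$\max\{pn,\tau\}\le\nu\le2\kappa n\,\alpha(2-\alpha)\le2\kappa n.$$
Thus $p\le2\kappa$, $\tau/n\le2\kappa$ and $\vartheta\ge1-4\kappa$. Using $\nu\ge2\sqrt{p(1-p)n\tau}$ and \eqref{eq:Vlow}, we obtain
$$\nu\Sigma\ge4(1-p)\sqrt{\vartheta n\tau V}\,\Delta_0\ge4(1-8\kappa)\sqrt nL_\pm\Delta_0,$$
which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:sarah}}
Number the steps of an epoch from $0$. Unbiasedness and \eqref{eq:V} give $\Exp{\norm{e^t}^2}\le V\sum_{k<t}\Exp{\|x^{k+1}-x^k\|^2}$. Multiply by $\gamma_t$ and sum over the epoch. By \eqref{eq:steps}, the coefficient of $\Exp{\|x^{k+1}-x^k\|^2}$ is $V\sum_{t>k}\gamma_t=1/\gamma_k-L_-$. Hence \eqref{eq:cond} holds.

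Let $\Gamma=\sum_{t<m}\gamma_t$. Then
$$\textstyle m=\sum_t\gamma_t\left(L_-+V\sum_{k>t}\gamma_k\right)\le L_-\Gamma+\frac V2\Gamma^2,$$
so $1/\Gamma\le L_-/m+\sqrt{V/(2m)}$. Fact~3 bounds the error by $2\Delta_0/(R\Gamma)$. \qed

\section{Missing Proofs: Two Clients}

\subsection{Proof of Theorem~\ref{thm:com}}
{\bf Upper bound.} In the first round the clients exchange their gradients at $x^0$. In the remaining rounds they are active in turn. The active client $i$ knows the current point $u$ and the other client's gradient at $u$, so it can compute $\nabla f(u)$. It runs one epoch of Algorithm~\ref{alg:ref} with $\phi=f_i$ and $\delta=L_\pm$. It then sends its iterates and its own gradient at the last one. Apply Thm~\ref{thm:ref} with $R-1$ epochs and let $m\to\infty$.

{\bf Lower bound.} Use the instance of Appendix~\ref{app:hard} with $J=1$ and $N=R$. As in \citet{as15}, assign the stages to the two clients alternately:
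$$\textstyle F_1=\Phi-2\sum_{k\text{ even}}H_{1k},\qquad F_2=\Phi-2\sum_{k\text{ odd}}H_{1k}.$$
Their average is $F$. The difference $F_1-F$ is a signed sum of the $H_{1k}$, so its gradient is $1$-Lipschitz. By \eqref{eq:transfer}, the Hessian variance constant of $\widehat F_1,\widehat F_2$ is at most $1+a$ for large $r$.

Within a round, neither client sees the other's answers, so we may process the clients in either order. First process the client that does not hold $H_{1,c_1}$. Its queries leave the state unchanged. Then process the other client. Its first query increases $c_1$ by one, and its later queries leave the state unchanged, because it does not hold the next stage. After $R$ rounds we have $c_1\le R$, so the run is never aborted.

Apply Lemma~\ref{lem:hide}, rescale as in the proof of Thm~\ref{thm:lower} with $\delta=L_\pm$, and let $\beta\to0$. This gives the stated bound. \qed

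\end{document}
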